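# Polynomial gaps and generic convergence orders of regularized relative entropy for full-rank quantum channels

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative entropy between $m$ copies of two quantum channels can fall short of $m$ times its regularization. Xu and Fang showed that this deficit is either always zero or always positive, and left its growth rate open. We study channel pairs whose Choi matrices are both positive definite. For every such pair, the deficit either vanishes identically or lies, up to constant factors, between a positive power of $m$ and $m^{1/3}$. Under an algebraic condition satisfied by almost every pair, a nonzero deficit has exact order $m^{1/(2k+1)}$ for an integer $k\ge1$. The blocklength needed for accuracy $\varepsilon$ is then $\Theta(\varepsilon^{-1-1/(2k)})$. The value $k=1$ occurs on a nonempty open set in all input and output dimensions at least two, so the exponent in the known bound $\widetilde O(\varepsilon^{-3/2})$ is optimal. Every $k$ occurs for a pair of qubit measurements with $2k+5$ outcomes.

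## 1. Introduction

Relative entropy quantifies how well two quantum states can be told apart. Its counterpart for channels $\mathcal N,\mathcal M:A\to B$ is
$$
D(\mathcal N\|\mathcal M):=\sup_{\psi_{RA}}D\bigl((\mathrm{id}_R\otimes\mathcal N)(\psi)\,\|\,(\mathrm{id}_R\otimes\mathcal M)(\psi)\bigr).
$$
This quantity is not additive [FFRS20]. Asymptotic channel discrimination is governed instead by $D^{\rm reg}(\mathcal N\|\mathcal M):=\lim_m m^{-1}D(\mathcal N^{\otimes m}\|\mathcal M^{\otimes m})$ [WW19, FFRS20]. We study the *deficit*
$$
\Delta_m:=mD^{\rm reg}(\mathcal N\|\mathcal M)-D(\mathcal N^{\otimes m}\|\mathcal M^{\otimes m})\ge0
$$
and the least blocklength $m(\varepsilon)$ with $\Delta_m/m\le\varepsilon$. A pair is *additive* if $\Delta_m=0$ for all $m$. Two questions arise for the other pairs.

> **(Q1) Growth.** Can a nonzero deficit remain bounded?
>
> **(Q2) Exact order.** What are the orders of $\Delta_m$ and $m(\varepsilon)$?

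The closest earlier work is that of Xu and Fang [XF26]. Their finite-attainment dichotomy rests on the inequality $\Delta_m\ge\Delta_1$, which gives $m(\varepsilon)=\Omega(\varepsilon^{-1})$ for nonadditive pairs. They also proved that almost every pair is nonadditive. These results are compatible with a bounded deficit.

On the approximation side, the regularized Rényi divergence was shown to be continuous at order one in [GJL26, SS26, WY26]. Building on the variational formula and spectral confinement method of Schmitt and Sutter [SS26], Xu and Fang obtained $m(\varepsilon)=\widetilde O(\varepsilon^{-3/2})$ when $\mathcal M$ has a positive-definite Choi matrix. They posed the problem of closing the gap between the exponents $1$ and $3/2$.

Call a pair *full-rank* if both Choi matrices are positive definite. For full-rank pairs we prove three results, with constants that depend on the pair.

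- **Polynomial dichotomy.** Either the pair is additive, or
$$
c\,m^{1/(2\ell+1)}\le\Delta_m\le K\,m^{1/3}\qquad(m\ge1)
$$
for some integer $\ell\ge1$ (Theorem 3.1). In this class the bound $\Omega(\varepsilon^{-1})$ is therefore never tight, and the upper bound needs no logarithm.

- **Exact order for almost every pair.** For nonadditive pairs satisfying an algebraic condition, there is an integer $k\ge1$ with
$$
\Delta_m=\Theta\bigl(m^{1/(2k+1)}\bigr),\qquad m(\varepsilon)=\Theta\bigl(\varepsilon^{-1-1/(2k)}\bigr).
$$
This covers almost every pair (Theorem 4.1). The integer $k$ is the order at which a certain analytic curve of one-copy states leaves its starting point.

- **Attainable exponents.** We have $k=1$ on a nonempty open set and for an explicit qubit pair (Theorem 5.1), so the worst-case exponent is $3/2$. Every $k$ occurs when the output dimension is unrestricted (Theorem 5.2), so no fixed exponent above $1$ gives a lower bound for all nonadditive pairs.

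The proofs use complex interpolation [Cal64], which was applied to quantum divergences in [Bei13, SBT17]. Two ideas are adapted from [XF26]: balancing a localization cost against a conversion cost, and continuing a modular identity to imaginary time to obtain an algebraic obstruction. Our concentration estimate chooses one-round bounds according to past outcomes, as in quantum probability estimation [ZFK20]; see also [DFR20].

**Organization.** After the preliminaries in Section 2, we prove the dichotomy in Section 3 and the exact order in Section 4. Section 5 constructs the examples. Appendix A proves the duality and stability statements.

## 2. Preliminaries

**Notation.** The dimensions $d_A,d_B\ge2$ are finite, and entropies are in nats. We write $N,M$ for the unnormalized Choi matrices of $\mathcal N,\mathcal M$, so $\operatorname{Tr}_BN=\operatorname{Tr}_BM=I$. Throughout, $N,M>0$ and $V:=N^{1/2}$. In products with operators on $AB$, an operator $G$ on $A$ stands for $G\otimes I_B$. An unmarked norm is the Hilbert–Schmidt norm. The positive constants $c,K$ depend only on the pair and may change between occurrences.

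**Input optimization.** For a state $\tau$ on $A$, put $D(\tau):=D(\sqrt\tau N\sqrt\tau\|\sqrt\tau M\sqrt\tau)$. Then $D(\mathcal N\|\mathcal M)=\max_\tau D(\tau)$. We use the same notation for tensor powers. Three facts are taken from [XF26].

- **(F1)** $\Delta_m\ge\Delta_1$, and $\Delta_1=0$ implies additivity (Theorem 3.1 there and its proof).
- **(F2)** Lebesgue-almost every pair is nonadditive (Theorem 6.4).
- **(F3)** $D^{\rm reg}$ is continuous on the pairs with $M>0$ (Proposition 7.8).

**Hardy spaces.** Let $\Sigma=\{0<\Re z<1\}$, with boundary lines $\partial_0=i\mathbb R$ and $\partial_1=1+i\mathbb R$. The map $w=i\cot(\pi z/2)$ sends $\Sigma$ onto the upper half-plane and $0$ to $\infty$. Let $\beta$ be the pullback of half the Lebesgue measure on $\mathbb R$. Then $\beta(\partial_1)=1$, and the density of $\beta$ on $\partial_0$ is
$$
\beta_0(t)=\frac{\pi}{4\sinh^2(\pi t/2)}\le\frac1{\pi t^2}.
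$$
Let $H^2$ be the pullback of the half-plane Hardy space, with norm $\|\cdot\|_\beta$. Boundary relations are understood almost everywhere. We use the following standard facts [Gar07].

A bounded analytic function with boundary values in $L^2(\beta)$ belongs to $H^2$. An $H^2$ function tends to zero as $z=s\downarrow0$, and it is bounded if its boundary values are. For matrix-valued $f,g\in H^2$,
$$
\int fg\,d\beta=0,\qquad\text{and hence}\qquad\|f-f^\dagger\|_\beta=\sqrt2\,\|f\|_\beta. \tag{1}
$$
Hardy-class functions on the two sides of a line continue each other if their boundary values agree. A uniformly bounded analytic sequence has a subsequence converging locally uniformly in $\Sigma$ and weak-$*$ on the boundary. Such limits preserve closed convex boundary constraints.

The harmonic measure $P_s$ at $s\in(0,1)$ satisfies, as $s\downarrow0$,
$$
s^{-1}\frac{dP_s}{d\beta}\le1+O(s^2),\qquad s^{-1}\frac{dP_s}{d\beta}\to1\ \text{ uniformly for bounded }w. \tag{2}
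$$
Suppose that $h$ is bounded and harmonic on $\Sigma$, extends smoothly near $0$, vanishes at $0$, and has constant sign on $\partial_0$. Then $h(it)=O(t^2)$, and (2) gives
$$
\int h\,d\beta=\frac{d}{ds}h(s)\Big|_{s=0}. \tag{3}
$$

## 3. Polynomial dichotomy

This section shows that a full-rank pair is either additive or has a polynomially growing deficit.

**Theorem 3.1 (Polynomial dichotomy).** *For a full-rank pair, exactly one of the following holds.*

1. *The pair is additive.*
2. *There are $c,K>0$ and an integer $\ell\ge1$ such that $c\,m^{1/(2\ell+1)}\le\Delta_m\le K\,m^{1/3}$ for all $m\ge1$.*

The proof is completed in Section 3.5. We first introduce a one-copy extremal problem, each of whose solutions carries an analytic curve of states $\rho_t$. Spreading an input over a region of width $\delta$ costs $O(m\delta^2)$. A second cost is the reciprocal of the time that $\rho_t$ needs to leave this region. Balancing the two gives the upper bound. Conversely, an input with small deficit must be both concentrated and nearly invariant under the motion. These two requirements conflict unless some curve is constant.

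### 3.1. Witnesses and certificates

For operators $X,Y$ on $AB$, define the reshaped matrices $\hat X_{a,(b,e)}=X_{(a,b),e}$ and $\check Y_{(b,e),a}=Y_{e,(a,b)}$, where $e$ indexes $AB$. Then $\hat X\hat X^\dagger=\operatorname{Tr}_BXX^\dagger$ and $\hat X\check Y=\operatorname{Tr}_BXY$. Also, $\check Y=\hat X^\dagger G$ is equivalent to $Y=X^\dagger G$. We use two norms and their duals under the pairing $\operatorname{Tr}YX$:
$$
\|X\|_{(0)}=\|\hat X\|_\infty,\quad\|Y\|^*_{(0)}=\|\check Y\|_1,\qquad
\|X\|_{(1)}=\|M^{-1/2}X\|_\infty,\quad\|Y\|^*_{(1)}=\|YM^{1/2}\|_1.
$$

**Definition 3.2.** A *witness* is a bounded analytic function $\Lambda$ on $\Sigma$ that satisfies $\|\Lambda\|^*_{(j)}\le1$ on $\partial_j$ for $j=0,1$, extends analytically near $0$, and has $\Lambda(0)=V\rho$ for a state $\rho$ on $A$. We call $\rho$ its *base* and set $\operatorname{val}\Lambda:=2\Re\operatorname{Tr}\Lambda'(0)V$.

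A *certificate* is a bounded analytic function $C$ on $\Sigma$ that satisfies $\|C\|_{(j)}\le1$ on $\partial_j$ for $j=0,1$ and for which the following integral converges:
$$
H(C):=\int\operatorname{Tr}_B\bigl(2N-CV-VC^\dagger\bigr)\,d\beta .
$$

By Cauchy–Schwarz, each constant function $V\rho$ is a witness of value zero. Pairing with these witnesses shows that the integrand of $H(C)$ is positive semidefinite. On $\partial_0$ it dominates $\operatorname{Tr}_B(C-V)(C-V)^\dagger$, so $C-V\in H^2$. Likewise $\Lambda-V\rho\in H^2$. Tensor products of witnesses are witnesses, and their values add.

**Lemma 3.3 (Duality).**

1. *For every certificate $C$ and every witness $\Lambda$ with base $\rho$,*
$$
\operatorname{Tr}\rho H(C)-\operatorname{val}\Lambda=\int2\Re(1-\operatorname{Tr}\Lambda C)\,d\beta, \tag{4}
$$
*and the integrand is nonnegative.*
2. *For Hermitian $G$ on $A$, the supremum $\gamma(G):=\sup_\Lambda(\operatorname{val}\Lambda+\operatorname{Tr}G\rho)$ is attained. Moreover, some certificate satisfies $H(C)+G\le\gamma(G)I$.*

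The proof is in Appendix A.1. Put $\gamma:=\gamma(0)$, and call a witness *optimal* if its value is $\gamma$. The next lemma relates witnesses to relative entropy.

**Lemma 3.4 (Fixed inputs).** *Let $\tau$ be a state on $A$.*

1. *There is a witness $\Lambda_\tau$ with base $\tau$ and value $D(\tau)$ such that $\Lambda_\tau(it)=V\sqrt\tau\,U_t\sqrt\tau$ for unitaries $U_t$.*
2. *Let $\Lambda$ be a witness with base $\tau$, and let $q\ge1$ be measurable. Suppose that $|\operatorname{Tr}\Lambda(it)X|^2\le q(t)\operatorname{Tr}\tau XX^\dagger$ for all $X$ and almost all $t$. Then*
$$
D(\tau)\ge\operatorname{val}\Lambda-\int_{\mathbb R}\beta_0(t)\ln q(t)\,dt .
$$

*Proof.* Put $\varrho=\sqrt\tau N\sqrt\tau$ and $\sigma=\sqrt\tau M\sqrt\tau$. All powers are taken on their common support, whose projection we call $\Pi$.

For part 1, take $\Lambda_\tau(z)=V\sqrt\tau\,\varrho^{z/2}\sigma^{-z/2}\sqrt\tau$. Differentiation gives its value, and Cauchy–Schwarz gives the constraint on $\partial_0$. The constraint on $\partial_1$ follows from $\|V\sqrt\tau\varrho^{1/2}\|_1=1$ and $\|\sigma^{-1/2}\sqrt\tau M^{1/2}\|_\infty=1$.

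For part 2, the hypothesis gives $\Lambda=\Lambda\Pi$ on $\partial_0$, and hence everywhere. Let
$$
f(z)=\operatorname{Tr}\Lambda(z)\,\tau^{-1/2}\sigma^{z/2}\varrho^{-z/2}\sqrt\tau\,V .
$$
Then $f(0)=1$, $2\Re f'(0)=\operatorname{val}\Lambda-D(\tau)$, and $|f(it)|^2\le q(t)$. On $\partial_1$, the factor after $\Lambda$ is $\Pi M^{1/2}$ times a contraction, so $|f|\le1$. Therefore $\ln|f(s)|^2\le\int_{\partial_0}\ln q\,dP_s$. Divide by $s$ and apply (2). ∎

**Lemma 3.5 (Adaptive products).** *Let $\{\Pi_y\}$ be orthogonal projections on $AB$ summing to $I$, and put $Q_y=\operatorname{Tr}_BV\Pi_yV$. For each $j\le m$ and each string $y_{<j}=(y_1,\dots,y_{j-1})$, let $C^{y_{<j}}$ be a certificate. Then $\mathbf C=\sum_{y_1,\dots,y_m}\bigotimes_jC^{y_{<j}}\Pi_{y_j}$ is an $m$-copy certificate, and*
$$
H(\mathbf C)=\sum_j\sum_{y_{<j}}Q_{y_1}\otimes\dots\otimes Q_{y_{j-1}}\otimes H(C^{y_{<j}})\otimes I^{\otimes(m-j)} .
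$$

*Proof.* We have $\mathbf C\mathbf C^\dagger=\sum_y\bigotimes_jC^{y_{<j}}\Pi_{y_j}(C^{y_{<j}})^\dagger$. Summing over $y_m,y_{m-1},\dots,y_1$ in turn gives $\operatorname{Tr}_{B^m}\mathbf C\mathbf C^\dagger\le I$ on $\partial_0$ and $\mathbf C\mathbf C^\dagger\le M^{\otimes m}$ on $\partial_1$.

Write each certificate as $V+u$ with $u\in H^2$ bounded, and expand $\mathbf C$. The constant term is $V^{\otimes m}$. Terms with at least two factors $u$ integrate to zero by (1). The linear terms give the stated formula. ∎

From now on, fix a certificate $C$ with $H(C)\le\gamma I$. Lemma 3.5 gives $H(C^{\otimes m})\le m\gamma I$. By (4) and Lemma 3.4(1),
$$
D(\mathcal N^{\otimes m}\|\mathcal M^{\otimes m})\le m\gamma. \tag{5}
$$

### 3.2. The flow of optimal marginals

The following description of optimal and nearly optimal witnesses is proved in Appendix A.2.

**Proposition 3.6 (Flow and stability).** *There are a real subspace $\mathcal S\subseteq\operatorname{Herm}(A)$ and linear maps $\phi_t:\mathcal S\to\operatorname{Herm}(A)$, real analytic in $t\in\mathbb R$ and with $\phi_0x=x$, such that the following hold.*

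1. *Every witness with base $\rho$ satisfies $\operatorname{dist}(\rho,\mathcal S)^2\le K(\gamma-\operatorname{val}\Lambda)$.*
2. *For almost every $t$, we have $C(it)^\dagger(\phi_tx)C(it)=VxV$ for all $x\in\mathcal S$.*
3. *Each state $\rho\in\mathcal S$ is the base of exactly one optimal witness $\Lambda$. With $\omega=V\rho V$ and $R=\operatorname{Tr}_BC\Lambda$,*
$$
\Lambda C=\omega\ \text{ on }\Sigma,\qquad\Lambda=C^\dagger R\ \text{ on }\partial_0,\qquad\Lambda=\omega C^\dagger M^{-1}\ \text{ on }\partial_1. \tag{6}
$$
*Both $\Lambda$ and $R$ extend to bounded analytic functions on $|\Re z|<1$.*
4. *For such $\rho$, the operators $\rho_t:=\phi_t\rho=R(it)=|\check\Lambda(it)|$ are states of the same rank as $\rho$. Their nonzero eigenvalues are bounded below uniformly in $t$.*

Since an optimal witness exists, $\mathcal S$ contains a state. We record one consequence of (6). On $\partial_1$, put $T=M^{-1}C\omega C^\dagger M^{-1}$. For any operators $a,Y$ on $AB$, Hölder's inequality and (6) give
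$$
\|a\Lambda Y\|_1^2\le\operatorname{Tr}(a\omega a^\dagger)\operatorname{Tr}(TYY^\dagger),\qquad\operatorname{Tr}_BMT=R,\qquad\operatorname{Tr}R=1. \tag{7}
$$

### 3.3. Upper bound on the deficit

**Proposition 3.7 (Achievability).** *We have $\gamma=D^{\rm reg}(\mathcal N\|\mathcal M)$. Let $\rho\in\mathcal S$ be a state. If $\rho_t=\rho+O(|t|^k)$ for an integer $k\ge1$, then $\Delta_m=O(m^{1/(2k+1)})$. If $\rho_t$ is constant, the pair is additive.*

*Proof.* Let $\Lambda$ be the optimal witness with base $\rho$. In this proof, constants may also depend on $\rho$ and $k$. For $g\in GL(A)$, put $\rho^g=g^\dagger\rho g/\operatorname{Tr}g^\dagger\rho g$.

By Proposition 3.6(4), we can write $\rho_t=h_t^\dagger\rho h_t$ with all $h_t$ in a compact subset of $GL(A)$. The map $g\mapsto g^\dagger\rho g$ is a submersion onto the manifold of positive semidefinite matrices with the rank of $\rho$. Using a smooth local section, we may therefore arrange that $\|h_t-I\|\le K|t|^k$.

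*Perturbed witnesses.* For $g=I+b$ near $I$, let $n_g(z)=\operatorname{Tr}g^\dagger R(z)g$. This function is uniformly close to $1$. Define $a_g=Vg^\dagger V^{-1}$ and
$$
\Lambda_g=\varphi_g\,a_g\Lambda g,\qquad
\varphi_g(z)=\frac{\exp\bigl(-\tfrac12\operatorname{Tr}[(b-b^\dagger)(R(z)-\rho)]-K_0\|b\|^2z\bigr)}{\sqrt{n_g(0)n_g(z)}} .
$$
Then $\Lambda_g(0)=V\rho^g$ and $\operatorname{Tr}a_g\omega a_g^\dagger=n_g(0)$.

On $\partial_0$, the exponential has modulus one, and $a_g\Lambda g=(a_gC^\dagger\rho_t^{1/2})(\rho_t^{1/2}g)$. The first factor has squared norm $n_g(0)$. Hence $\Lambda_g(it)=YW$ with $\|Y\|=1$, where $W$ acts on $A$ and $W^\dagger W=\rho^{h_tg}$. For every $m$ and $X$, it follows that
$$
|\operatorname{Tr}\Lambda_g(it)^{\otimes m}X|^2\le\operatorname{Tr}(\rho^{h_tg})^{\otimes m}XX^\dagger. \tag{8}
$$
The case $m=1$ gives the witness constraint on $\partial_0$.

On $\partial_1$, equation (7) and the definition of $\varphi_g$ give
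$$
\|a_g\Lambda gM^{1/2}\|_1^2\le n_g(0)\bigl(1+2\Re\operatorname{Tr}bR+O(\|b\|^2)\bigr),
$$
$$
\ln\bigl(n_g(0)|\varphi_g|^2\bigr)=-2\Re\operatorname{Tr}bR-2K_0\|b\|^2+O(\|b\|^2).
$$
Thus $\Lambda_g$ is a witness once $K_0$ is large enough. Its value is smooth in $g$ and attains the maximum $\gamma$ at $g=I$. Consequently $\operatorname{val}\Lambda_g\ge\gamma-K\|g-I\|^2$.

*Mixing.* Choose a smooth cutoff $0\le\zeta\le1$ that equals $1$ near $I$ and has compact support where the construction applies. Choose a compact set $\mathcal K\subset GL(A)$ containing $\operatorname{supp}\zeta$ and every $h_t\operatorname{supp}\zeta$.

For $0<\delta\le1$, let $\mu(g)\propto(\delta^2+\|g-I\|^2)^{-p}$ with $p=d_A^2+2$. Normalize $\mu$ to a probability density on $\mathcal K$ for left Haar measure. The group has real dimension $2d_A^2$, so $\int_{\mathcal K}\|g-I\|^2\mu\le K\delta^2$. Set
$$
\tau=\int_{\mathcal K}(\rho^g)^{\otimes m}\mu\,dg,\qquad
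\boldsymbol\Lambda=\int_{\mathcal K}\bigl[\zeta\,\Lambda_g^{\otimes m}+(1-\zeta)(V\rho^g)^{\otimes m}\bigr]\mu\,dg .
$$
This is an $m$-copy witness with base $\tau$ and value at least $m\gamma-Km\delta^2$.

The function $\mu_t(g)=(\zeta\mu)(h_t^{-1}g)+(1-\zeta(g))\mu(g)$ is also a probability density on $\mathcal K$. By (8) and Cauchy–Schwarz,
$$
|\operatorname{Tr}\boldsymbol\Lambda(it)X|^2\le\Bigl(\int_{\mathcal K}\mu_t\sqrt{\operatorname{Tr}(\rho^g)^{\otimes m}XX^\dagger}\Bigr)^2\le\Bigl(\int_{\mathcal K}\frac{\mu_t^2}{\mu}\Bigr)\operatorname{Tr}\tau XX^\dagger .
$$
Put $\alpha=|t|^k/\delta$. The function $(\delta^2+\|g-I\|^2)^{1/2}$ is $1$-Lipschitz and at least $\delta$. Hence $|\mu_t/\mu-1|\le(1+K\alpha)^{2p}-1+K\alpha$ on $\mathcal K$, and
$$
\ln\int_{\mathcal K}\frac{\mu_t^2}{\mu}=\ln\Bigl(1+\int_{\mathcal K}\frac{(\mu_t-\mu)^2}{\mu}\Bigr)\le K\ln(1+\alpha^2).
$$
Lemma 3.4(2) now gives
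$$
m\gamma-D(\tau)\le Km\delta^2+K\int_{\mathbb R}\frac{\ln(1+t^{2k}/\delta^2)}{t^2}\,dt\le K\bigl(m\delta^2+\delta^{-1/k}\bigr).
$$
For $\delta=m^{-k/(2k+1)}$, the right side is $O(m^{1/(2k+1)})$. The hypothesis always holds with $k=1$, so (5) identifies $\gamma$ with $D^{\rm reg}$.

If $\rho_t$ is constant, then (8) with $g=I$ lets us apply Lemma 3.4(2) to $\Lambda$ with $q=1$. This gives $D(\rho)\ge\gamma$, and (F1) yields additivity. ∎

### 3.4. Lower bound on the deficit

Fix an optimal $m$-copy marginal $\tau$, so that $D(\tau)=m\gamma-\Delta_m$. For $G\in\operatorname{Herm}(A)$, take the spectral decomposition
$$
F_G:=d_B^{-1}V^{-1}GV^{-1}=\sum_yf_y\Pi_y .
$$
The operators $Q_y=\operatorname{Tr}_BV\Pi_yV$ form a measurement with $\sum_yf_yQ_y=G$. Apply it to every site of $\tau$, and put $S=\sum_jf_{y_j}$.

**Lemma 3.8 (Concentration).** *If $G\in\mathcal S^\perp$ and $\|G\|\le1$, then $\mathbb E S^2\le Km(1+\Delta_m)$.*

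*Proof.* Proposition 3.6(1) gives $|\operatorname{Tr}G\rho|\le K\sqrt{\gamma-\operatorname{val}\Lambda}$ for every witness. Hence $\gamma(\lambda G)\le\gamma+K_1\lambda^2$ for all real $\lambda$, with a constant $K_1>0$. By Lemma 3.3, there are certificates $C^\lambda$ with $H(C^\lambda)\le(\gamma+K_1\lambda^2)I-\lambda G$.

Put $a_j=\mathbb E[f_{y_j}\mid y_{<j}]$. In Lemma 3.5, use $\lambda=a_j/(2K_1)$ at site $j$. Applying (4) to $\Lambda_\tau$ gives
$$
D(\tau)\le\operatorname{Tr}\tau H(\mathbf C)\le m\gamma-\frac1{4K_1}\sum_j\mathbb Ea_j^2 .
$$
The variables $f_{y_j}-a_j$ are bounded martingale differences. Therefore $\mathbb ES^2\le Km+2m\sum_j\mathbb Ea_j^2\le Km(1+\Delta_m)$. ∎

We now propagate this concentration along the flow. Let $\phi_t^*:\operatorname{Herm}(A)\to\mathcal S$ be the adjoint of $\phi_t$, and define
$$
\mathcal W_0=\mathcal S^\perp,\qquad\mathcal W_{n+1}=\mathcal W_n+\operatorname{span}\bigcup_{t\in\mathbb R}\phi_t^*\mathcal W_n .
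$$
Let $r$ be the first index with $\mathcal W_{r+1}=\mathcal W_r$, and write $\mathcal W=\mathcal W_r$. For $n<r$, let $P_n$ be the orthogonal projection onto $\mathcal W_n$, and put $\mathcal U_n=\mathcal W_{n+1}\cap\mathcal W_n^\perp\subseteq\mathcal S$.

For nonzero $x\in\mathcal U_n$, the analytic function $t\mapsto P_n\phi_tx$ vanishes at $0$. It does not vanish identically, since otherwise $x\perp\mathcal W_{n+1}$. Let $k_n\ge1$ be its largest order of vanishing over all such $x$. This number is finite, because the subspaces on which the order is at least $j$ decrease to $\{0\}$. Set $\ell_n=k_0+\dots+k_{n-1}$ and $\ell=\ell_r$.

**Proposition 3.9 (Converse).** *If $\mathcal W$ contains a positive-definite operator, then $\Delta_m\ge c\,m^{1/(2\ell+1)}$ for all $m\ge1$.*

*Proof.* Let $\eta\in(0,1)$ be small. Until its choice at the end of the proof, all constants are independent of $\eta$. Put
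$$
t_*=\frac{\eta^2}{1+\Delta_m},\qquad\theta=\frac{\eta}{\sqrt{m(1+\Delta_m)}},\qquad\chi(G)=\operatorname{Tr}\tau(e^{i\theta G})^{\otimes m},
$$
$$
\nu(G)=\bigl\|\bigl((e^{i\theta G})^{\otimes m}-I\bigr)\sqrt\tau\bigr\|=\sqrt{2-2\Re\chi(G)} .
$$
Contractions satisfy $\|U^{\otimes m}-W^{\otimes m}\|_\infty\le m\|U-W\|_\infty$, and $m\theta^2\le\eta^2$. For $G,G'$ in a fixed bounded set and integers $j\ge1$, we therefore have
$$
\nu(G+G')\le\nu(G)+\nu(G')+K\eta^2,\qquad\nu(jG)\le j\nu(G). \tag{9}
$$

*Approximate invariance.* Write $C_t=C(it)$ for $t\ne0$ and $C_0=V$. Set $\omega_t=(C_t^{\otimes m})^\dagger\tau C_t^{\otimes m}$. With $U_t$ as in Lemma 3.4(1),
$$
\tfrac14\|\omega_t-\omega_0\|_1^2\le\bigl\|U_t\sqrt\tau\,C_t^{\otimes m}-\sqrt\tau\,V^{\otimes m}\bigr\|^2\le2\Re\bigl(1-\operatorname{Tr}\Lambda_\tau(it)C_t^{\otimes m}\bigr).
$$
By (4), the $\beta_0$-integral of the right side is at most $\Delta_m$. Also $C-V\in H^2$, and $\beta_0\ge c/t_*^2$ on $(0,t_*]$. Markov's inequality gives a set $\mathcal T\subseteq(0,t_*]$ of measure at least $t_*/2$ on which Proposition 3.6(2) holds and
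$$
\|\omega_t-\omega_0\|_1+\|C_t-V\|\le K\eta. \tag{10}
$$

*Transport.* For $t\in\mathcal T\cup\{0\}$, put $\Phi_tG=\operatorname{Tr}_BC_tF_GC_t^\dagger$, so that $\Phi_0=\mathrm{id}$. Let $\|G\|\le2$. Measure every site of $\tau$ with the effects $\operatorname{Tr}_BC_t\Pi_yC_t^\dagger$, completed by a failure outcome with $f=0$. Call the resulting law $\mathbb P_t$.

A string without failures has probability $\operatorname{Tr}\omega_t\bigotimes_j\Pi_{y_j}$. Hence $\|\mathbb P_t-\mathbb P_0\|_1\le2\|\omega_t-\omega_0\|_1$. Moreover, $\mathbb E_te^{i\theta S}=\operatorname{Tr}\tau W^{\otimes m}$ for a contraction $W=e^{i\theta\Phi_tG}+O(\theta^2)$. Thus $|\mathbb E_te^{i\theta S}-\chi(\Phi_tG)|\le K\eta^2$. Lemma 3.8 and (10) now give
$$
\nu(G)\le K\eta\quad(G\in\mathcal S^\perp,\ \|G\|\le1),\qquad|\chi(\Phi_tG)-\chi(G)|\le K\eta\quad(\|G\|\le2). \tag{11}
$$

For small $\eta$, equation (10) makes $\Phi_t$ invertible, with inverse of norm at most $2$. Proposition 3.6(2) gives $\operatorname{Tr}(\Phi_tG)(\phi_tx)=\operatorname{Tr}Gx$ for $x\in\mathcal S$. It follows that $\phi_t^*G-\Phi_t^{-1}G\in\mathcal S^\perp$. By (9) and (11),
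$$
\nu(\phi_t^*G)\le\nu(G)+K\sqrt\eta\qquad(t\in\mathcal T,\ \|G\|\le1). \tag{12}
$$

*Iteration.* We claim that, for $0\le n\le r$,
$$
\nu(G)\le K\sqrt\eta\qquad\text{whenever }G\in\mathcal W_n\text{ and }\|G\|\le t_*^{\ell_n}. \tag{13}
$$
The case $n=0$ is (11). For the inductive step, choose $k_n+1$ points $t_i\in\mathcal T$ at mutual distance at least $t_*/(4k_n+4)$. The measure of $\mathcal T$ allows a greedy choice.

For $x\in\mathcal U_n$, the Taylor polynomial of $P_n\phi_tx$ of degree $k_n$ has a coefficient of norm at least $c\|x\|$. Lagrange interpolation then gives
$$
\max_i\|P_n\phi_{t_i}x\|\ge\bigl(ct_*^{k_n}-Kt_*^{k_n+1}\bigr)\|x\|\ge\tfrac c2t_*^{k_n}\|x\|
$$
for small $\eta$. The adjoint of $x\mapsto(P_n\phi_{t_i}x)_i$ therefore has a right inverse of norm at most $Kt_*^{-k_n}$. So every $G\in\mathcal W_{n+1}$ can be written as
$$
G=G'+\sum_i\phi_{t_i}^*G_i,\qquad G',G_i\in\mathcal W_n,\qquad\|G'\|,\|G_i\|\le Kt_*^{-k_n}\|G\| .
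$$
Equations (9) and (12) prove (13) for $n+1$.

*Conclusion.* Choose $G\in\mathcal W$ with $\|G\|=1$ and $G\ge c_*I$, where $c_*>0$. Fix $\eta$ so small that (13) gives $\Re\chi(st_*^\ell G)\ge\frac12$ for all $s\in[0,1]$. The sum of the $m$ one-site copies of $G$ is at least $c_*mI$. Integrating its spectral expansion in $s$ gives
$$
\frac12\le\int_0^1\Re\chi(st_*^\ell G)\,ds\le\frac1{c_*m\theta t_*^\ell}.
$$
This reads $\sqrt m\le K(1+\Delta_m)^{\ell+1/2}$. In particular, the pair is nonadditive. By (F1), $1+\Delta_m\le(1+1/\Delta_1)\Delta_m$, which finishes the proof. ∎

### 3.5. Proof of the polynomial dichotomy

*Proof of Theorem 3.1.* Suppose first that $\mathcal W^\perp$ contains no state. By separation, $\mathcal W$ contains a positive-definite operator. Since $\mathcal S$ contains a state, we have $r\ge1$ and hence $\ell\ge1$. Propositions 3.7 and 3.9 give the second alternative.

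Otherwise, let $\mathcal O$ be the nonempty compact convex set of states in $\mathcal W^\perp\subseteq\mathcal S$. Since $\phi_t^*\mathcal W\subseteq\mathcal W$, Proposition 3.6(4) shows that $\phi_t$ maps $\mathcal O$ into itself and preserves rank. The relative interior of $\mathcal O$ consists exactly of its elements of maximal rank. Hence $\phi_t$ maps the relative interior and the relative boundary into themselves.

For small $t$, the map $\phi_t$ is injective, so it is an affine bijection of the affine hull of $\mathcal O$. The image of the relative interior is then open and closed in the relative interior. Thus $\phi_t\mathcal O=\mathcal O$, and $\phi_t$ fixes the centroid $\rho$ of $\mathcal O$. By analyticity, $\rho_t=\rho$ for all $t$. The pair is additive by Proposition 3.7. ∎

## 4. Exact order for almost every pair

The two bounds of Section 3 match when $\mathcal S$ is one-dimensional. We now give an algebraic condition that guarantees this.

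Call a full-rank pair *indecomposable* if there are no subspaces $E,E'\subset A$ with $0<\dim E=\dim E'<d_A$ and
$$
M^{-1}N(E\otimes B)\subseteq E'\otimes B. \tag{14}
$$
Equation (14) says that every input block $(I\otimes\langle b|)M^{-1}N(I\otimes|b'\rangle)$ maps $E$ into $E'$.

**Theorem 4.1 (Exact order).**

1. *An indecomposable pair has a unique optimal witness, and its base $\rho$ is positive definite. The pair is additive if and only if $\rho_t$ is constant. Otherwise, let $k\ge1$ be the order of the zero of $\rho_t-\rho$ at $t=0$. Then*
$$
\Delta_m=\Theta\bigl(m^{1/(2k+1)}\bigr),\qquad m(\varepsilon)=\Theta\bigl(\varepsilon^{-1-1/(2k)}\bigr). \tag{15}
$$
2. *All channel pairs outside a proper real algebraic subset of the affine space of trace-preserving Choi pairs are full-rank and indecomposable. Consequently, almost every pair satisfies (15) for some integer $k\ge1$.*

*Proof.* **Part 1.** Let $\Lambda$ be an optimal witness with base $\rho$, and put $E=\operatorname{supp}\rho$. By (6), the formula
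$$
\Lambda(z)=\omega\,C(2-\bar z)^\dagger M^{-1}
$$
continues $\Lambda$ across $\partial_1$ to $1<\Re z<2$. On $\partial_0$, the matrix $\check\Lambda$ has rank $\dim E$. Its larger minors therefore vanish on the whole extended strip.

Let $z\uparrow2$ along the real axis. Then $\Lambda(z)\to Y:=V\rho NM^{-1}$, and $\operatorname{rank}\check Y\le\dim E$. Hence the range of $Y^\dagger$ lies in $E'\otimes B$ for some $E'$ with $\dim E'=\dim E$. This range is $M^{-1}N(E\otimes B)$, so indecomposability forces $E=A$.

Every state in $\mathcal S$ is thus positive definite. If $\dim\mathcal S>1$, then $\mathcal S$ contains a nonzero traceless $x$, and the line $\rho+\mathbb Rx$ contains a singular state. Hence $\mathcal S=\mathbb R\rho$, and the optimal witness is unique.

A constant curve implies additivity by Proposition 3.7. Suppose the curve is not constant. The projection $P_0$ has kernel $\mathbb R\rho$, so it is injective on traceless operators. Hence $P_0\rho_t=P_0(\rho_t-\rho)$ vanishes to order exactly $k$. It follows that $\mathcal W_1=\operatorname{Herm}(A)$ and $\ell=k$. Propositions 3.7 and 3.9 give (15).

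**Part 2.** Consider all complex matrices $N,M$ with $\operatorname{Tr}_BN=\operatorname{Tr}_BM=I$, and replace $M^{-1}$ in (14) by the adjugate of $M$. Grassmannians are projective, so the pairs satisfying this condition for some $E,E'$ form a Zariski-closed set.

This set is proper. Indeed, let $W$ be the nilpotent shift on $A$, and take
$$
M=I/d_B,\qquad N=\bigl(I+\tfrac12W\otimes|0\rangle\langle1|+\tfrac12W^\dagger\otimes|1\rangle\langle0|\bigr)/d_B .
$$
The input blocks include $I$, $W/2$ and $W^\dagger/2$. The first forces $E'=E$, and the other two have no common nontrivial invariant subspace.

The Hermitian pairs are a real form of the complex affine space, so a nonzero polynomial remains nonzero on them. Adding the zero set of $\det N\det M$ proves the first assertion. The second follows from part 1 and (F2). ∎

We call $k$ the *index* of the pair.

## 5. Attainable exponents

This section shows that index one occurs on an open set and that every positive integer is an index.

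### 5.1. Optimality of the cube-root bound

**Theorem 5.1 (Index one).** *Let $(\mathcal N,\mathcal M)$ be indecomposable. Suppose that, for some Hermitian $G$ on $A$, the matrix $M'=M+i[G,M]$ is positive definite and its channel $\mathcal M'$ satisfies*
$$
D^{\rm reg}(\mathcal N\|\mathcal M')<D^{\rm reg}(\mathcal N\|\mathcal M). \tag{16}
$$
*Then $\Delta_m=\Theta(m^{1/3})$ and $m(\varepsilon)=\Theta(\varepsilon^{-3/2})$. For all $d_A,d_B\ge2$, these hypotheses hold on a nonempty open set of pairs. They also hold for the qubit pair*
$$
M=\tfrac12I+\tfrac14\bigl(|00\rangle\langle11|+|11\rangle\langle00|\bigr),\qquad
N=M+\tfrac i4\bigl(|00\rangle\langle11|-|11\rangle\langle00|\bigr).
$$

*Proof.* Let $\Lambda$ be the optimal witness. On $\partial_1$, equation (7) gives
$$
\|\Lambda M'^{1/2}\|_1^2\le\operatorname{Tr}TM'=1+2\Re(i\operatorname{Tr}GR)\le|e^{i\operatorname{Tr}GR}|^2 .
$$
On $\partial_0$, the function $\operatorname{Tr}GR$ is real. Hence $e^{-i\operatorname{Tr}G(R-\rho)}\Lambda$ is a witness for $(\mathcal N,\mathcal M')$. Its value is $\gamma-2\operatorname{Tr}G\dot\rho_0$, where $\dot\rho_0=iR'(0)$. By Proposition 3.7, this value is at most $D^{\rm reg}(\mathcal N\|\mathcal M')$. Thus (16) forces $\dot\rho_0\ne0$, and the index is one.

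Choose a Choi matrix $M>0$ and a small $G$ with $[G,M]\ne0$, and put $N=M'$. The left side of (16) is zero and the right side is positive. By (F3), the inequality persists on a neighbourhood of this pair. Removing the algebraic set of Theorem 4.1 leaves a nonempty open set.

The qubit pair has $N=M'$ for $G=|0\rangle\langle0|$. Its input blocks include $\operatorname{diag}(1+i/3,1)$, $\frac{2i}3|0\rangle\langle1|$ and $-\frac{2i}3|1\rangle\langle0|$. The images of any nonzero vector under these three matrices span $\mathbb C^2$, so the pair is indecomposable. ∎

### 5.2. Realization of every index

**Theorem 5.2 (Every index occurs).** *For every integer $k\ge1$, there is a full-rank pair of qubit measurement channels with $2k+5$ outcomes and $\Delta_m=\Theta(m^{1/(2k+1)})$.*

We add rare outcomes to an additive pair. To first order they move $\rho_t$ by a prescribed trigonometric polynomial. A fixed-point argument then cancels the first $k-1$ derivatives exactly.

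*Proof.* Let $X,Y,Z$ be the Pauli matrices. We use Choi matrices $N=\sum_aN_a\otimes|a\rangle\langle a|$ and $M=\sum_aM_a\otimes|a\rangle\langle a|$. For small $\epsilon>0$, put $p=1-(2k+1)\epsilon$ and take the blocks
$$
\begin{aligned}
N_P&=\tfrac p4(I+P/2),&M_P&=\tfrac p4I&&(P=\pm X,\pm Z),\\
N_{j\pm}&=\epsilon(I\pm y_jY+u_jZ),&M_{j\pm}&=\epsilon(I\pm X\tanh j)&&(1\le j\le k),\\
N_*&=\epsilon\bigl(I-2\textstyle\sum_ju_jZ\bigr),&M_*&=\epsilon I.
\end{aligned}
$$
We call the last $2k+1$ blocks *small*. The parameter $\xi=(y,u)$ ranges over a closed ball $\mathcal B\subset\mathbb R^{2k}$ centred at zero, chosen so that $N_a\ge\epsilon I/2$ on the small blocks.

The span of the input blocks contains $I,X,Z$, so the pair is indecomposable. Let $\Lambda$ be its optimal witness and $\rho$ its base. All limits below are for $\epsilon\to0$, uniformly in $\xi$, and constants depend only on $k$.

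*The base tends to $I/2$.* Let $D^\circ$ be the objective of the four-outcome pair with $\epsilon=0$. That pair is indecomposable. It is also additive, because its second channel is a replacer [CMW16]. By Lemma 3.4(1) and Theorem 4.1, $D^\circ$ has a unique maximizer, which is $I/2$ by Pauli symmetry.

For the full pair, consider the block-diagonal function whose blocks are
$$
(p\rho/4)^{z/2}N_P^{1/2}\bigl(N_P^{1/2}\rho N_P^{1/2}\bigr)^{-z/2}
$$
for the four outcomes $P$, and $e^{-Kz}N_a^{1/2}$ for the small blocks. For large $K$, it satisfies both certificate constraints. It is analytic at $0$ with value $V$, so (3) shows that it is a certificate with $\operatorname{Tr}\rho H=pD^\circ(\rho)+O(\epsilon)$. Therefore
$$
pD^\circ(I/2)\le D(I/2)\le\gamma\le pD^\circ(\rho)+O(\epsilon),
$$
and $\rho\to I/2$.

*The curve moves by $O(\epsilon)$.* By uniqueness, $\Lambda$ commutes with every product unitary that commutes with $N$ and $M$. The same holds for $C=\Lambda^{-1}\omega$. Diagonal output phases show that both are block diagonal. The unitary $Z$, combined with a permutation of outcomes, shows that $R(z)$ is diagonal.

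Put $L_a=C_a\Lambda_a$. Then $R=\sum_aL_a$ and $\operatorname{Tr}L_a=\operatorname{Tr}\rho N_a$, and $L_a(s)\to N_a\rho$ as $s\downarrow0$. By (6),
$$
L_a=C_aC_a^\dagger\rho_t\ \text{ on }\partial_0,\qquad L_a=C_a\omega_aC_a^\dagger M_a^{-1}\ \text{ on }\partial_1. \tag{17}
$$
On $\partial_0$, we have $\omega_P=C_P^\dagger\rho_tC_P$ with $C_P$ a contraction. Hence $\rho_t\ge cI$. By (17), each boundary value of $L_a$ is similar to a positive matrix through a matrix of bounded condition number. The small blocks therefore satisfy $L_a=O(\epsilon)$ on $\Sigma$.

If $M_a$ is scalar, then $\operatorname{Tr}ZL_a$ is real on both lines by (17), and so it is constant. Consequently,
$$
f(z):=\epsilon^{-1}\operatorname{Tr}Z(R(z)-\rho)=\epsilon^{-1}\sum_{j,\pm}\operatorname{Tr}Z\bigl(L_{j\pm}(z)-N_{j\pm}\rho\bigr)
$$
is uniformly bounded. Since $R=\rho+\frac\epsilon2fZ$, we obtain $R\to I/2$ uniformly on $\Sigma$.

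*The first-order term.* By (17), the formula $L_a(z)=[(RL_aR^{-1})(-\bar z)]^\dagger$ continues $L_a$ to $|\Re z|<1$. For $a=j\pm$, the functions $\epsilon^{-1}M_a^{-z/2}L_aM_a^{z/2}$ are uniformly bounded there. They are Hermitian on $\partial_1$, and their anti-Hermitian parts tend uniformly to zero on $\partial_0$. By the maximum principle, all their locally uniform limits are constant.

Evaluation at $0$ shows that these functions equal $\frac12(I\pm y_jY+u_jZ)+o(1)$ locally uniformly. Since $M_{j\pm}$ is proportional to $e^{\pm jX}$,
$$
f(it)\longrightarrow2\sum_{j=1}^k\bigl[u_j(\cos jt-1)-y_j\sin jt\bigr],
$$
together with every derivative at $t=0$.

*Exact cancellation.* Let $F_\epsilon(\xi)\in\mathbb R^{2k}$ list the derivatives of $f(it)$ of orders $1,\dots,2k$ at zero. We have shown that $F_\epsilon$ converges uniformly to a linear map $F_0$. Its odd and even parts are Vandermonde systems in $1^2,\dots,k^2$, so $F_0$ is invertible.

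For fixed $\epsilon$, the map $F_\epsilon$ is continuous. Indeed, along a sequence $\xi_n\to\xi$, the functions $\Lambda$ and $R$ are uniformly bounded on $|\Re z|<1$ by the continuation formulas (20) below. By (F3), each subsequential limit of $\Lambda$ is an optimal witness for $\xi$. Uniqueness and the identity $R(it)=|\check\Lambda(it)|$ then determine both limits.

Choose $v\ne0$ on the $k$-th coordinate axis with $F_0^{-1}v\in\frac12\mathcal B$. For small $\epsilon$, the map $\xi\mapsto\xi-F_0^{-1}(F_\epsilon(\xi)-v)$ sends $\mathcal B$ into itself. Brouwer's theorem gives a point with $F_\epsilon(\xi)=v$. This pair has index $k$, and Theorem 4.1 applies. ∎

## 6. Conclusion

For full-rank channel pairs, nonadditivity forces a polynomially growing deficit. For indecomposable pairs, the possible nonzero orders are exactly $m^{1/3},m^{1/5},m^{1/7},\dots$. In particular, the worst-case blocklength exponent in the question of Xu and Fang is $3/2$.

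Three problems are left open. Almost every pair has a finite index and index one occurs on an open set, but we have not shown that index one occurs almost everywhere. For decomposable full-rank pairs, we have not shown that the upper and lower exponents agree. Finally, the proofs require both Choi matrices to be invertible, so they do not improve the bounds of [XF26] for singular pairs.

## Appendix A. Technical proofs

Both proofs use a near-equality form of trace-norm duality. Let $\|X\|_\infty\le1$ and $\|Y\|_1\le1$, and put $e=2\Re(1-\operatorname{Tr}YX)$. Write $Y=U|Y|$. Expanding the squares shows that $\|(U-X^\dagger)|Y|^{1/2}\|^2$ and $\|(XU-I)|Y|^{1/2}\|^2$ are at most $e$. Hence
$$
\bigl\|Y-X^\dagger|Y|\bigr\|^2\le e,\qquad\bigl\|XY-|Y|\bigr\|^2\le e. \tag{18}
$$

For analytic functions $C$ and $\Lambda$, put $R=\operatorname{Tr}_BC\Lambda$ and $\Omega=\Lambda C$. Define the boundary defect
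$$
\mathcal E\Lambda=\begin{cases}(R-R^\dagger,\ \Lambda-C^\dagger R)&\text{on }\partial_0,\\(\Omega-\Omega^\dagger,\ \Lambda-\Omega C^\dagger M^{-1})&\text{on }\partial_1.\end{cases}
$$
Suppose that both functions satisfy the boundary constraints of Definition 3.2. Apply (18) to $(\hat C,\check\Lambda)$ on $\partial_0$, and to the adjoints of $(M^{-1/2}C,\Lambda M^{1/2})$ on $\partial_1$. This gives the pointwise bound
$$
\|\mathcal E\Lambda\|^2\le K\,\Re(1-\operatorname{Tr}\Lambda C). \tag{19}
$$
Whenever $\mathcal E\Lambda=0$, with $C$ bounded and $\Lambda$ of Hardy class, the formulas
$$
R(z)=R(-\bar z)^\dagger,\qquad\Lambda(z)=[R(-\bar z)C(-\bar z)]^\dagger\qquad(-1<\Re z<0) \tag{20}
$$
continue $R$ and $\Lambda$ across $\partial_0$.

### A.1. Proof of duality

*Proof of Lemma 3.3.* **Part 1.** Write
$$
\operatorname{Tr}\Lambda C-1=\operatorname{Tr}(\Lambda-V\rho)V+\operatorname{Tr}V\rho(C-V)+\operatorname{Tr}(\Lambda-V\rho)(C-V),
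$$
and integrate twice the real part. Since $\|V\|_{(0)}=1$, the first term has nonpositive real part on $\partial_0$. It contributes $\operatorname{val}\Lambda$ by (3). The second term contributes $-\operatorname{Tr}\rho H(C)$, and the third contributes zero by (1). The integrand in (4) is nonnegative because $|\operatorname{Tr}\Lambda C|\le1$.

**Part 2.** We use Calderón's duality theorem [Cal64], [BL76, Corollary 4.5.2]. For two norms on a finite-dimensional complex space, it states that the dual of their complex interpolation norm at $s\in(0,1)$ is the interpolation norm of their duals.

For small $s$, let $r_s$ be the interpolation norm of $X_s=(I+sG/2)V$ for $\|\cdot\|_{(0)}$ and $\|\cdot\|_{(1)}$. Choose a norming functional, and take limits of minimizing sequences for the two interpolation norms. This gives bounded analytic functions $C_s,\Lambda_s$ that satisfy the boundary constraints and
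$$
C_s(s)=X_s/r_s,\qquad\operatorname{Tr}\Lambda_s(s)C_s(s)=1 .
$$
By the maximum principle, $\operatorname{Tr}\Lambda_sC_s\equiv1$. Equations (19) and (20) continue $\Lambda_s$ to $|\Re z|<1$, with a bound independent of $s$. Therefore
$$
r_s=\operatorname{Tr}\Lambda_s(s)X_s=\operatorname{Tr}\Lambda_s(0)V+s\operatorname{Tr}\bigl[\Lambda_s'(0)V+\tfrac12\Lambda_s(0)GV\bigr]+O(s^2), \tag{21}
$$
where $|\operatorname{Tr}\Lambda_s(0)V|\le1$. Pairing $C_s$ with a constant witness gives $r_s\ge1-O(s)$. Hence $r_s=1+O(s)$.

Pass to a sequence $s\downarrow0$ along which $C_s\to C$, $\Lambda_s\to\Lambda$, and $2(r_s-1)/s\to g$. By (21), $\operatorname{Tr}\Lambda(0)V=1$. Equation (18) then gives $\Lambda(0)=V\rho_*$ for a state $\rho_*$. Thus $\Lambda$ is a witness, and (21) yields
$$
g\le\operatorname{val}\Lambda+\operatorname{Tr}G\rho_* .
$$

For any state $\rho$, the harmonic function $2\Re(1-\operatorname{Tr}V\rho C_s)$ is nonnegative. Its value at $s$ is $s(g-\operatorname{Tr}G\rho)+o(s)$. Restrict its Poisson integral to $|w|\le L$ and divide by $s$. Equation (2) and weak-$*$ convergence give
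$$
\int_{|w|\le L}2\Re(1-\operatorname{Tr}V\rho C)\,d\beta\le g-\operatorname{Tr}G\rho .
$$
Letting $L\to\infty$ shows that $C$ is a certificate with $H(C)+G\le gI$. Part 1 gives $\gamma(G)\le g$. Hence $g=\gamma(G)$, and $\Lambda$ attains the supremum. ∎

### A.2. Proof of flow and stability

*Proof of Proposition 3.6.* Consider functions $\Lambda=Vx+v$ with $x\in\operatorname{Herm}(A)$ and $v\in H^2$. Since $C$ is bounded and $C-V\in H^2$, both $\Omega-VxV$ and $R-x$ lie in $H^2$. The map $(x,v)\mapsto\mathcal E\Lambda$ is real-linear and bounded into $L^2(\beta)$.

*Coercivity.* Put $e=\|\mathcal E\Lambda\|_\beta$. On $\partial_0$, we have $\Omega=C^\dagger RC+(\Lambda-C^\dagger R)C$. So $\Omega-\Omega^\dagger$ is controlled by the defect on both lines, and (1) gives
$$
\|\Omega-VxV\|_\beta\le Ke. \tag{22}
$$
The defect on $\partial_1$ then bounds the $L^2(\partial_1)$ norms of $\Lambda$ and $R$ by $K(\|x\|+e)$. Together with the defect on $\partial_0$, equation (1) gives the same bound for $\|R-x\|_\beta$. Finally, on $\partial_0$,
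$$
v=(\Lambda-C^\dagger R)+C^\dagger(R-x)+(C-V)^\dagger x .
$$
Altogether,
$$
\|v\|_\beta\le K\bigl(\|x\|+\|\mathcal E\Lambda\|_\beta\bigr).
$$
In particular, $v\mapsto\mathcal Ev$ is injective with closed range. We can therefore define a seminorm on $\operatorname{Herm}(A)$ by
$$
\mathsf p(x)=\min_{v\in H^2}\|\mathcal E(Vx+v)\|_\beta+\bigl|\operatorname{Tr}x(\gamma I-H(C))\bigr| .
$$
Let $\mathcal S$ be its kernel. Finite dimensionality gives $\operatorname{dist}(x,\mathcal S)\le K\mathsf p(x)$.

*Stability.* Let $\Lambda$ be a witness with base $\rho$ and value $\gamma-\delta$. By (4),
$$
\delta=\operatorname{Tr}\rho(\gamma I-H(C))+\int2\Re(1-\operatorname{Tr}\Lambda C)\,d\beta .
$$
Both terms are nonnegative, and the first is at most $\gamma$. By (19), $\mathsf p(\rho)\le K\sqrt\delta$, which proves part 1. If $\delta=0$, then $\mathcal E\Lambda=0$.

*The flow.* Each $x\in\mathcal S$ has a unique $\Lambda_x\in Vx+H^2$ with $\mathcal E\Lambda_x=0$, and $\Lambda_x$ depends linearly on $x$. Write $R_x=\operatorname{Tr}_BC\Lambda_x$ and set $\phi_tx=R_x(it)$. This is Hermitian and real analytic in $t$ by (20). We have $\phi_0x=x$ because $R_x-x\in H^2$. Equation (22) gives $\Lambda_xC=VxV$, which proves part 2 and the identities (6).

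Now let $x=\rho$ be a state. Since $C(s)\to V$, the bounded analytic function $\det C$ is not identically zero. Hence $C(it)$ is invertible almost everywhere. The identity $C^\dagger\rho_tC=\omega$ shows that $\rho_t$ is positive semidefinite with the rank of $\rho$. As $C$ is bounded, the same identity bounds its nonzero eigenvalues from below. These properties extend to every $t$ by continuity. Also $\operatorname{Tr}\rho_t=\operatorname{Tr}\omega=1$.

By (6), $\|\Lambda_\rho\|^*_{(0)}=\|\hat C^\dagger\rho_t\|_1\le1$ on $\partial_0$, and $\|\Lambda_\rho\|^*_{(1)}=\|\omega C^\dagger M^{-1/2}\|_1\le1$ on $\partial_1$. Thus $\Lambda_\rho$ is bounded, and (20) makes it a witness with base $\rho$. Equation (4) gives $\operatorname{val}\Lambda_\rho=\operatorname{Tr}\rho H(C)=\gamma$.

Any optimal witness with base $\rho$ has zero defect, so it equals $\Lambda_\rho$. Finally, (18) with $e=0$ gives $\rho_t=|\check\Lambda_\rho(it)|$. ∎
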